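\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[scale=0.7]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\Asq}{\norm{\A}_{\square}^{2}}
\newcommand{\Ran}{\mathcal{R}(\A^{\top})}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\title{A Short Proof of Exact Recovery for the\\ Adaptive Bregman-Kaczmarz Method}
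\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tondji, Tondji and Lorenz showed that the block Bregman-Kaczmarz method with an adaptive stepsize converges to the exact solution of a linear inverse problem when every query of the data carries fresh noise. Their error estimate involves the Lambert-W function. Its proof imports a global error bound, optimizes an unrolled recursion, and compares the result with the solution of a differential equation. We give a short, self-contained proof with the same stepsizes and constants. One three-point inequality yields both the error bound and the descent estimate. The Lambert-W estimate then follows from a two-line computation: if $\eta=1/(1+w)$ is the stepsize, then $we^{w}$ grows at least geometrically.
\end{abstract}

\noindent\textbf{Keywords:} Bregman-Kaczmarz method, independent noise, error bound, Lambert-W function

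\medskip
\noindent\textbf{AMS Classification:} 65F10, 65F20, 90C25

\section{Introduction}

A linear inverse problem asks for an unknown vector, given a matrix $\A$ and inexact measurements of the image $b$ of that vector. For large matrices one often uses methods of Kaczmarz type, which read only a few rows at a time. The Bregman-Kaczmarz method~\cite{LSW14,SL19} also takes prior information into account. This information is encoded in a strongly convex function $f$, and the target is
\begin{equation}\label{eq:P}
\hat x\eqdef\argmin_{x\in\RR^n}f(x)\quad\text{subject to}\quad \A x=b.
\end{equation}
Tondji, Tondji and Lorenz~\cite{TTL} proved that a suitable stepsize drives the iterates to $\hat x$ in mean square although $b$ is never observed, provided the noise is drawn anew in each step. The purpose of this article is to give a simpler proof of their result.

\subsection{Problem statement}\label{sec:problem}

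We work in the setting of~\cite{TTL}. Norms are Euclidean for vectors and spectral for matrices.
\begin{enumerate}
\item The function $f:\RR^n\to\RR$ is strongly convex and scaled to have modulus $1$.
\item The system $\A x=b$ with $0\neq\A\in\RR^{m\times n}$ has a solution. Its rows are grouped into blocks $\A_{(i)}x=b_{(i)}$, $i=1,\dots,M$.
\item A query of block $i$ returns $b_{(i)}+\varepsilon$. Given the index $i$ and all earlier steps, $\varepsilon$ has mean zero and $\norm{\varepsilon}^2$ has mean $\sigma_i^2<\infty$. This covers the \emph{independent noise} of~\cite{TTL}.
\end{enumerate}
We write
\[
\sigma^2\eqdef\sum_{i=1}^M\sigma_i^2,\qquad \Asq\eqdef\sum_{i=1}^M\norm{\A_{(i)}}^2,
\]
and assume $\sigma>0$. Summing over the blocks shows that $\norm{\A z}^2\le\Asq\norm{z}^2$ for all $z$.

\subsection{The Bregman-Kaczmarz method}

Algorithm~\ref{alg} moves a dual variable $x_k^*$ and recovers $x_k$ from it through the convex conjugate $f^*$. Its stepsizes are deterministic. They are generated from two parameters $\gamma$ and $\beta_0$ by
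\begin{equation}\label{eq:step}
\eta_k=\frac{\gamma\beta_k}{1+\gamma\beta_k},\qquad \beta_{k+1}=\beta_k\Big(1-\frac{\gamma\eta_k}{2}\Big).
\end{equation}

\begin{algorithm}[ht]
\caption{Adaptive Bregman-Kaczmarz method~\cite{TTL}}\label{alg}
\begin{algorithmic}[1]
\STATE take $x_0^*$ in the range $\Ran$, for instance $x_0^*=0$, and put $x_0=\nabla f^*(x_0^*)$
\FOR{$k=0,1,2,\dots$}
\STATE draw $i$, independently of the past, with probability $p_i=\norm{\A_{(i)}}^2/\Asq$
\STATE query $\tilde b_{(i)}=b_{(i)}+\varepsilon$
\STATE $x_{k+1}^*=x_k^*-\eta_k\,\A_{(i)}^\top(\A_{(i)}x_k-\tilde b_{(i)})/\norm{\A_{(i)}}^2$
\STATE $x_{k+1}=\nabla f^*(x_{k+1}^*)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The condition $x_0^*\in\Ran$ keeps every $x_k^*$ in $\Ran$. It is used tacitly in~\cite[Lemma~3.2]{TTL} and cannot be dropped. For $f=\frac12\norm{\cdot}^2$, $\A=(1\ \ 0)$, $b=0$ and $x_0^*=(0,1)^\top$, we have $\hat x=0$, while the second entry of $x_k$ always equals $1$.

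\subsection{Related work}

\paragraph{Randomized Kaczmarz.}
The randomized Kaczmarz method converges linearly for exact data~\cite{SV09}, and up to a noise-dependent threshold for perturbed data~\cite{N10}. For the Euclidean method, Marshall and Mickelin~\cite{MM23} introduced the rule~\eqref{eq:step} and its Lambert-W estimate. They obtain the estimate by relating the recursion to a differential equation. Stepsizes that recursively minimize an error estimate appear earlier in stochastic approximation~\cite{YNS12}. Whiting~\cite{W26} applies the same recursion to least-squares problems and describes its early and late phases in separate statements.

\paragraph{Randomized Bregman-Kaczmarz.}
Rates for general $f$ rest on an error bound, which controls the Bregman distance by the residual. Sch\"opfer and Lorenz~\cite{SL19} proved such a bound for $f=\lambda\norm{\cdot}_1+\frac12\norm{\cdot}^2$, and Sch\"opfer, Lorenz, Tondji and Winkler~\cite[Lemma~3.8 and Theorem~3.9]{SLTW22} proved a general global version.

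The analysis in~\cite{TTL} quotes this bound and derives a descent estimate by way of an auxiliary, noise-shifted solution. It then follows~\cite{MM23}. The estimate is unrolled into a sum of products and minimized over the stepsizes, and the resulting recursion is treated as an Euler scheme for a differential equation with a convex solution.

Tondji, Mahamat and Tondji~\cite{TMT26} study an averaged variant. They take the error bound as an assumption and defer the Lambert-W estimate to an appendix. Their Lemma~4.1 already replaces the auxiliary point by the three-point inequality of mirror descent~\cite{CT93}. We do the same and claim no novelty for that step.

\subsection{Contribution}

We prove the main result of~\cite{TTL}, that is, its Corollary~3.3 together with the estimate~(3.16), as well as the asymptotics in its Lemma~3.7. We keep the basic plan of combining an error bound with a descent estimate. Compared with the proof assembled from~\cite{TTL,MM23,SLTW22}, the simplifications are as follows.
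\begin{itemize}
\item We verify the Lambert-W estimate directly on the recursion, in the two lines~\eqref{eq:two} and~\eqref{eq:key}. This removes the differential equation, its solution formula, the convexity of the solution and the comparison with the Euler scheme. The quantity $we^w$ is suggested by the formula of~\cite{MM23}. Our observation is that the stepsize cancels from a lower bound for its growth factor.
\item We prove the error bound instead of quoting it. As in~\cite{SLTW22}, we pass to the nearest optimal subgradient. By making calmness global first and reusing the three-point inequality, we need neither their auxiliary lemma nor their two separate estimates of the Bregman distance.
\item A one-line induction replaces the unrolling and minimization. Both asymptotic regimes follow from the equation defining $W$, without series expansions.
\end{itemize}
The only results used without proof are textbook facts on subgradients.

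\subsection{Outline}

Section~\ref{sec:basic} introduces the Bregman distance and proves the error bound. Section~\ref{sec:conv} proves the main theorem and derives its asymptotic forms. Section~\ref{sec:concl} concludes.

\section{Notation and basic notions}\label{sec:basic}

Strong convexity with modulus $1$ means that
\begin{equation}\label{eq:sc}
f(y)-f(x)-\scp{x^*}{y-x}\ge\tfrac12\norm{y-x}^2\qquad\text{for all }x,y\in\RR^n,\ x^*\in\partial f(x).
\end{equation}
Every subdifferential $\partial f(x)$ is nonempty and compact. Every $x^*\in\RR^n$ belongs to $\partial f(x)$ for exactly one $x$, namely $x=\nabla f^*(x^*)$; see~\cite{R70}. Below, a starred and an unstarred letter are always related in this way.

\begin{definition}
The \emph{Bregman distance} from $x$ to the solution is
\[
D(x^*)=D_f^{x^*}(x,\hat x)\eqdef f(\hat x)-f(x)-\scp{x^*}{\hat x-x}.
\]
\end{definition}

By~\eqref{eq:sc} we have
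\begin{equation}\label{eq:lower}
\tfrac12\norm{x-\hat x}^2\le D(x^*).
\end{equation}
The left side of~\eqref{eq:sc} equals $D(x^*)-D(y^*)+\scp{y^*-x^*}{y-\hat x}$. So~\eqref{eq:sc} can be rewritten as the \emph{three-point inequality}
\begin{equation}\label{eq:three}
D(y^*)\le D(x^*)+\scp{y^*-x^*}{y-\hat x}-\tfrac12\norm{y-x}^2 .
\end{equation}

The following are the hypotheses of~\cite[Theorem~2.5]{TTL}.

\begin{definition}\label{def:reg}
We call problem~\eqref{eq:P} \emph{regular} if there are $\delta,\ell,\zeta>0$ and $\rho_1,\rho_2\ge0$ with these properties.
\begin{enumerate}
\item \emph{Calmness:} $\dist(x^*,\partial f(\hat x))\le\ell\norm{x-\hat x}$ whenever $\norm{x-\hat x}\le\delta$.
\item \emph{Linear growth:} $\norm{x^*}\le\rho_1\norm{x}+\rho_2$ for all $x^*$.
\item \emph{Linear regularity:} the set $C=\partial f(\hat x)\cap\Ran$ is nonempty, and for all $x^*$
\[
\dist(x^*,C)\le\zeta\big(\dist(x^*,\partial f(\hat x))+\dist(x^*,\Ran)\big).
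\]
\end{enumerate}
\end{definition}

\begin{lemma}[cf.~{\cite[Theorem~3.9]{SLTW22}}]\label{lem:eb}
If~\eqref{eq:P} is regular, then there is $\theta>0$ such that
\begin{equation}\label{eq:eb}
\theta\,D(x^*)\le\norm{\A x-b}^2\qquad\text{for all }x^*\in\Ran .
\end{equation}
\end{lemma}

\begin{proof}
Let $x^*\in\Ran$ and $t=\norm{x-\hat x}$. Put $\rho=2(\rho_1\norm{\hat x}+\rho_2)$ and $L=\max\{\ell,\rho_1+\rho/\delta\}$. Then
\[
\dist(x^*,\partial f(\hat x))\le Lt .
\]
For $t\le\delta$ this is calmness, and for $t>\delta$ linear growth bounds the distance by $\rho_1t+\rho\le Lt$.

By linear regularity, some $\hat x^*\in C$ satisfies $\norm{x^*-\hat x^*}\le\zeta Lt$. Both points lie in $\Ran$, so $x^*-\hat x^*=\A^\top u$ with $\norm{u}\le\kappa t$, where $\kappa$ is $\zeta L$ divided by the smallest positive singular value of $\A$. Since $D(\hat x^*)=0$, inequality~\eqref{eq:three} for the pair $\hat x^*,x^*$ gives
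\[
D(x^*)\le\scp{u}{\A x-b}-\tfrac12t^2\le\kappa t\norm{\A x-b}-\tfrac12t^2\le\tfrac12\kappa^2\norm{\A x-b}^2 .
\]
Thus $\theta=2/\kappa^2$ works.
\end{proof}

Finally, the \emph{Lambert-W function} $W$ is the inverse of the increasing bijection $w\mapsto we^w$ of $[0,\infty)$.

\section{Convergence analysis}\label{sec:conv}

Fix any $\theta>0$ that satisfies~\eqref{eq:eb}, not necessarily the one constructed above, and set
\[
\gamma\eqdef\frac{\theta}{\Asq},\qquad q\eqdef\frac{\gamma}{2},\qquad D_k\eqdef D(x_k^*).
\]
We begin with the effect of a single step.

\begin{lemma}\label{lem:descent}
For a deterministic stepsize $\eta_k\in[0,1]$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:descent}
\EE{D_{k+1}\mid x_k^*}\le\big(1-q\eta_k(2-\eta_k)\big)D_k+\frac{\eta_k^2\sigma^2}{2\Asq}.
\end{equation}
\end{lemma}

\begin{proof}
Let $i$ be the block drawn, $r_i=\A_{(i)}(x_k-\hat x)$ its residual, and
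\[
h=x_{k+1}^*-x_k^*=-\eta_k\A_{(i)}^\top(r_i-\varepsilon)/\norm{\A_{(i)}}^2 .
\]
Use~\eqref{eq:three} and then $\scp{h}{z}-\frac12\norm{z}^2\le\frac12\norm{h}^2$ with $z=x_{k+1}-x_k$:
\[
D_{k+1}-D_k\le\scp{h}{x_k-\hat x}+\tfrac12\norm{h}^2
\le\frac{\eta_k^2\norm{r_i-\varepsilon}^2-2\eta_k\scp{r_i-\varepsilon}{r_i}}{2\norm{\A_{(i)}}^2}.
\]
Given $x_k^*$ and $i$, the numerator has mean $\eta_k^2\sigma_i^2-\eta_k(2-\eta_k)\norm{r_i}^2$. Multiply by $p_i$ and sum over the nonzero blocks. Zero blocks have zero residual, so
\[
\EE{D_{k+1}\mid x_k^*}-D_k\le\frac{\eta_k^2\sigma^2-\eta_k(2-\eta_k)\norm{\A x_k-b}^2}{2\Asq}.
\]
Since $x_k^*\in\Ran$, the claim follows from~\eqref{eq:eb}.
\end{proof}

The main theorem uses $\beta_0=\Asq D_0/\sigma^2$. If $x_0=\hat x$, this makes all stepsizes zero and the iterates stay at $\hat x$. We leave this trivial case aside.

\begin{theorem}[{\cite[Corollary~3.3 and (3.16)]{TTL}}]\label{thm:main}
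Let~\eqref{eq:P} be regular or, more generally, let~\eqref{eq:eb} hold. Run Algorithm~\ref{alg} from $x_0\neq\hat x$ with the stepsizes~\eqref{eq:step}, where $\gamma=\theta/\Asq$ and $\beta_0=\Asq D_0/\sigma^2$. Then, for all $k\ge0$,
\begin{equation}\label{eq:main}
\EE{\norm{x_k-\hat x}^2}\le2\,\EE{D_k}\le\frac{2\sigma^2\beta_k}{\Asq}\le\frac{2g(k)}{\Asq},
\end{equation}
where
\[
g(k)\eqdef\frac{\sigma^2}{\gamma\,W(ce^{\gamma k/2})},\qquad c\eqdef\frac{e^{1/(\gamma\beta_0)}}{\gamma\beta_0}.
\]
In particular, $x_k\to\hat x$ in mean square.
\end{theorem}

\begin{proof}
By~\eqref{eq:eb} and~\eqref{eq:lower} we have $0<\theta D_0\le\Asq\norm{x_0-\hat x}^2\le2\Asq D_0$, so $q\le1$. Hence~\eqref{eq:step} gives $\beta_k>0$ and $0<\eta_k<1$ for all $k$, and the coefficient of $D_k$ in~\eqref{eq:descent} is nonnegative.

The first inequality in~\eqref{eq:main} is~\eqref{eq:lower}. The second says that $d_k\eqdef\Asq\,\EE{D_k}/\sigma^2$ is at most $\beta_k$. We have $d_0=\beta_0$. If $d_k\le\beta_k$, then~\eqref{eq:descent} and the identity $\eta_k=\gamma\beta_k(1-\eta_k)$ give
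\[
d_{k+1}\le\big(1-q\eta_k(2-\eta_k)\big)\beta_k+\frac{\eta_k^2}{2}
=(1-q\eta_k)\beta_k+\frac{\eta_k}{2}\big(\eta_k-\gamma\beta_k(1-\eta_k)\big)=\beta_{k+1}.
\]

For the third inequality put $w_k\eqdef1/(\gamma\beta_k)$, so that $\eta_kw_k=1-\eta_k$. Since $\frac1{1-s}\ge e^s\ge1+s$ for $0\le s<1$,
\begin{equation}\label{eq:two}
w_{k+1}=\frac{w_k}{1-q\eta_k}\ \ge\ w_ke^{q\eta_k}\ \ge\ w_k+q(1-\eta_k).
\end{equation}
In $w_{k+1}e^{w_{k+1}}$, apply the first lower bound to the factor and the second to the exponent. The stepsize cancels:
\begin{equation}\label{eq:key}
w_{k+1}e^{w_{k+1}}\ \ge\ w_ke^{q\eta_k}\,e^{w_k+q(1-\eta_k)}\ =\ e^{q}\,w_ke^{w_k}.
\end{equation}
As $w_0e^{w_0}=c$, we get $w_ke^{w_k}\ge ce^{qk}$. This means $w_k\ge W(ce^{qk})$, which is $\sigma^2\beta_k\le g(k)$. Finally, $g(k)\to0$ because $W$ increases to infinity.
\end{proof}

The bound is linearly convergent at first and of order $1/k$ later. We now derive these two regimes, which form~\cite[Lemma~3.7]{TTL}. That lemma also uses the continuous counterpart $\eta(k)\eqdef\gamma g(k)/(\gamma g(k)+\sigma^2)$ of the stepsize.

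\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main} the following hold. In each limit, all other data are fixed.
\begin{enumerate}
\item (Small noise.) For all $k\ge0$,
\[
0\le g(k)-\Asq D_0\,e^{-\gamma k/2}\le\frac{\sigma^2}{\gamma}.
\]
As $\sigma\to0$ we have $\eta(k)\to1$ and, if $\gamma<2$, also $\eta_k\to1$.
\item (Many iterations.) As $k\to\infty$,
\[
g(k)=\frac{2\sigma^2}{\gamma^2k}\Big(1+\mathcal O\Big(\frac{\ln k}{k}\Big)\Big),\qquad
\eta_k=\frac{2}{2+\gamma k}\Big(1+\mathcal O\Big(\frac{\ln k}{k}\Big)\Big),
\]
and the second formula also holds for $\eta(k)$. Consequently,
\[
\EE{\norm{x_k-\hat x}}\le\frac{2\sigma}{\gamma\norm{\A}_\square\sqrt k}\Big(1+\mathcal O\Big(\frac{\ln k}{k}\Big)\Big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Put $\omega_k=W(ce^{qk})$. Then $g(k)=\sigma^2/(\gamma\omega_k)$, $\eta(k)=1/(1+\omega_k)$ and $\eta_k=1/(1+w_k)$. Moreover $w_0\le\omega_k\le w_k$, and
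\begin{equation}\label{eq:omega}
\omega_k+\ln(\omega_k/w_0)=w_0+qk,\qquad w_0=\frac{\sigma^2}{\gamma\Asq D_0}.
\end{equation}

1. By~\eqref{eq:omega}, $\Asq D_0e^{-qk}=g(k)e^{w_0-\omega_k}$. The two-sided estimate follows from $1-\omega_k\le e^{w_0-\omega_k}\le1$. As $\sigma\to0$ we have $w_0\to0$, hence $c\to0$ and $\omega_k\to0$. If $q<1$, then also $w_k\le(1-q)^{-k}w_0\to0$.

2. The logarithm in~\eqref{eq:omega} is nonnegative, so $\omega_k\le w_0+qk$. The logarithm is therefore $\mathcal O(\ln k)$, and $\omega_k=qk+\mathcal O(\ln k)$. The same expansion holds for $w_k$, because $w_k\ge\omega_k$ and
\begin{equation}\label{eq:incr}
w_{k+1}-w_k=q\,\frac{1-\eta_k}{1-q\eta_k}\le q .
\end{equation}
This gives the formulas for $g(k)$, $\eta(k)$ and $\eta_k$. The last claim follows from~\eqref{eq:main} and Jensen's inequality.
\end{proof}

\begin{remark}
The condition $\gamma<2$ in the first part is not stated in~\cite{TTL}, but it is needed for $\eta_k$. If $\gamma=2$, then~\eqref{eq:incr} gives $w_k=w_0+k$, so $\eta_k\to1/(k+1)$ as $\sigma\to0$.
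\end{remark}

\begin{remark}
By~\eqref{eq:two}, $w_k$ increases, so $\eta_k$ decreases and $w_k\ge w_0+q(1-\eta_0)k$. This is the coarser estimate in~\cite[Remark~3.4]{TTL}.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have proved exact recovery for the adaptive Bregman-Kaczmarz method, with the constants of~\cite{TTL} and including the error bound on which it depends. Convexity enters through~\eqref{eq:lower} and~\eqref{eq:three}. Inequality~\eqref{eq:two} explains the shape of the rate. Each step raises $\ln w_k$ by at least $q\eta_k$ and $w_k$ by at least $q(1-\eta_k)$. The first gain produces linear convergence while $\eta_k$ is close to one, and the second produces the rate $1/k$ once $\eta_k$ is small. The two always add up to $q$, which is why the Lambert-W function appears.

\begin{thebibliography}{99}

\bibitem{CT93}
G.~Chen and M.~Teboulle.
Convergence analysis of a proximal-like minimization algorithm using Bregman functions.
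\emph{SIAM J. Optim.}, 3(3):538--543, 1993.

\bibitem{LSW14}
D.~A. Lorenz, F.~Sch\"opfer, and S.~Wenger.
The linearized Bregman method via split feasibility problems: analysis and generalizations.
\emph{SIAM J. Imaging Sci.}, 7(2):1237--1262, 2014.

\bibitem{MM23}
N.~F. Marshall and O.~Mickelin.
An optimal scheduled learning rate for a randomized Kaczmarz algorithm.
\emph{SIAM J. Matrix Anal. Appl.}, 44(1):312--330, 2023. arXiv:2202.12224.

\bibitem{N10}
D.~Needell.
Randomized Kaczmarz solver for noisy linear systems.
\emph{BIT}, 50(2):395--403, 2010.

\bibitem{R70}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{SL19}
F.~Sch\"opfer and D.~A. Lorenz.
Linear convergence of the randomized sparse Kaczmarz method.
\emph{Math. Program.}, 173:509--536, 2019.

\bibitem{SLTW22}
F.~Sch\"opfer, D.~A. Lorenz, L.~Tondji, and M.~Winkler.
Extended randomized Kaczmarz method for sparse least squares and impulsive noise problems.
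\emph{Linear Algebra Appl.}, 652:132--154, 2022. arXiv:2201.08620.

\bibitem{SV09}
T.~Strohmer and R.~Vershynin.
A randomized Kaczmarz algorithm with exponential convergence.
\emph{J. Fourier Anal. Appl.}, 15(2):262--278, 2009.

\bibitem{TMT26}
L.~Tondji, A.~A. Mahamat, and I.~Tondji.
Accelerated exact recovery from noisy data via averaging and noise-aware adaptive Bregman-Kaczmarz.
arXiv:2607.16003, 2026.

\bibitem{TTL}
L.~Tondji, I.~Tondji, and D.~Lorenz.
Adaptive Bregman-Kaczmarz: an approach to solve linear inverse problems with independent noise exactly.
arXiv:2309.06186, 2023. Statement numbers refer to the version of May 2024.

\bibitem{W26}
W.~Whiting.
Bound-optimized randomized Kaczmarz for least-squares problems.
arXiv:2612.13652, 2026.

\bibitem{YNS12}
F.~Yousefian, A.~Nedi\'c, and U.~V. Shanbhag.
On stochastic gradient and subgradient methods with adaptive steplength sequences.
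\emph{Automatica}, 48(1):56--67, 2012. arXiv:1105.4549.

\end{thebibliography}
\end{document}
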